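\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{No Shortcut to Iteration: Hardness of Quasi-Contraction Fixed Points in the Spectral and Trace Norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-contraction brings every point closer to its fixed point by a factor $\gamma<1$. Plain iteration halves the distance in $O(1/(1-\gamma))$ steps. In the Euclidean norm, and by a recent breakthrough in the maximum norm, the dependence on $1/(1-\gamma)$ can be made polylogarithmic at a polynomial cost in the dimension. We prove that the spectral norm on $N\times N$ matrices admits no polynomial acceleration, assuming pseudorandom functions in $\mathsf{NC}^1$. For any constants $a,\delta>0$, no algorithm with running time polynomial in $N$ and $1/(1-\gamma)$ halves the distance in $O(N^a(1-\gamma)^{-(1-\delta)})$ rounds of parallel queries. For the trace norm we prove the same statement with exponent $(1-\delta)/2$. In particular, neither norm admits an algorithm polynomial in the dimension, $\log(1/\epsilon)$ and $\log(1/(1-\gamma))$.
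\end{abstract}

\section{Introduction}

\citet{fa} raises two questions about contractive iterations. Can they be accelerated in non-Euclidean geometry? Is feedback, the use of one output to choose the next input, necessary? The estimate that drives his convergence argument compares an iterate with the fixed point. Maps that satisfy such an estimate are called quasi-contractions.

When polynomial dependence on the dimension is allowed, recent work has answered the first question positively in many geometries. Contraction fixed points can now be approximated in polynomial time in $\ell_\infty$ \citep{openai,fearnley} and in every fixed $\ell_p$ \citep{dfz,cd,fk}. The $\ell_\infty$ algorithm, like the classical Euclidean one \citep{stw}, needs only a quasi-contraction. The next natural cases are the matrix versions of $\ell_\infty$ and $\ell_1$. We show that there the answer for quasi-contractions is negative, under a standard cryptographic assumption.

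The paper makes three contributions.
\begin{itemize}[leftmargin=2em]
\item In the spectral norm, plain iteration has the optimal exponent. Neither polynomial computation nor polynomially many parallel queries can improve it (Theorem~\ref{thm:op}).
\item In the trace norm, the exponent cannot be lowered below $1/2$ (Theorem~\ref{thm:tr}).
\item Both results come from a way of hiding a secret convex function in the distance to a single matrix. The norm is public and the algorithm may query its whole unit ball.
\end{itemize}
Our hard maps are Lipschitz, but we do not show that they contract the distance between two arbitrary points. The complexity under that stronger promise is not settled here.

\section{Preliminaries}

\subsection{Matrix Norms and Quasi-Contractions}

The spectral norm $\|X\|_\op$ is the largest singular value of $X$, and the trace norm $\|X\|_1$ is the sum of the singular values. They are dual under $\langle X,Y\rangle=\tr X^\top Y$. Neither increases when rows or columns are deleted. The Frobenius norm satisfies $\|XY\|_1\le\|X\|_\Fr\|Y\|_\Fr$.

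Let $\mathcal B$ be the unit ball of one of these two norms on $\R^{N\times N}$. A Lipschitz map $f:\mathcal B\to\mathcal B$ is a \emph{$\gamma$-quasi-contraction} if some $Z\in\mathcal B$ satisfies
\begin{equation}\label{eq:quasi}
\|f(X)-Z\|\le\gamma\|X-Z\|\qquad\text{for all }X\in\mathcal B.
\end{equation}
Then $Z$ is the unique fixed point. The \emph{halving problem} asks for $X$ with $\|X-Z\|\le1/2$. Iterating $f$ from $0$ solves it in $O(1/(1-\gamma))$ steps.

\subsection{Algorithms, Rounds and Pseudorandomness}

An algorithm is a randomized Turing machine that is given $N$, a rational $\gamma$ and an oracle for $f$. In one \emph{round} it submits a list of rational matrices and receives their images, truncated to any requested number of bits. It is \emph{efficient} if its total running time is polynomial in $N$, $1/(1-\gamma)$ and the bit length of $\gamma$. It \emph{solves} the halving problem if it succeeds with probability at least $2/3$ on every instance.

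\begin{assumption}[Pseudorandom functions in $\mathsf{NC}^1$]\label{ass}
There are a polynomial $S$ and distributions of functions $F:\{0,1\}^\lambda\to\{\pm1\}$ with the following two properties. Every $F$ has an AND/OR formula with at most $S(\lambda)$ leaves, each a literal or a constant. No probabilistic polynomial-time oracle algorithm distinguishes $F$ from a uniformly random function with non-negligible advantage.
\end{assumption}

This follows from the decisional Diffie--Hellman assumption or the hardness of factoring \citep{nr}, and also from a ring learning-with-errors assumption \citep{bpr12}.

\section{A General Framework for Hiding a Counter}

The hard map increments a counter whose values are authenticated by secret tags. We first build a convex potential that decreases at each increment. We then state what a norm must do to imitate this potential.

\subsection{The Counter and Its Potential}

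Fix positive integers $n,\lambda,S$ and a power of four $B\ge4$. Put
\[
T=B^n,\qquad R=16BS^2,\qquad w_k=R^{-k},\qquad \Delta=w_n .
\]
A value $t\in\{0,\dots,T-1\}$ has base-$B$ digits $t_1,\dots,t_n$, most significant first. For $1\le k\le n$ and $1\le j<B$, let $t[k,j]$ be the value with digits $(t_1,\dots,t_{k-1},j,0,\dots,0)$.

Each value $u\ge1$ has a \emph{tag} $\tau_u\in\{\pm1\}^\lambda$. The tags are \emph{admissible} if, for each $i$, the sign $\tau_{u,i}$ is computed from the binary digits of $u$ by a formula with at most $S$ leaves.

A vector $x\in\R^d$, where $d=n(B-1)(\lambda+1)$, consists of \emph{slots} $(p_{kj},y_{kj})\in\R\times\R^\lambda$. We call $k$ the \emph{level} of the slot and of its coordinates. The state $x^t$ is given by
\[
(p^t_{kj},y^t_{kj})=
\begin{cases}(1,\tau_{t[k,j]})&j\le t_k,\\(0,0)&j>t_k.\end{cases}
\]
Thus $x^0=0$, and $x^t$ involves only tags $\tau_u$ with $u\le t$.

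For $\theta\ge0$, define the \emph{certified value} $t=\kappa_\theta(x)$ digit by digit. Given $t_1,\dots,t_{k-1}$, let $t_k$ be the largest $j$ that passes the test
\begin{equation}\label{eq:test}
\tau_{t[k,j],i}\;y_{kj,i}>\theta\qquad\text{for all }i,
\end{equation}
and let $t_k=0$ if no $j$ passes.

The cost of $t$ is $c(t)=\sum_kw_k(B-1-t_k)\in[0,1]$. If adding one to $t$ raises digit $k$, then
\begin{equation}\label{eq:gap}
c(t)-c(t+1)=w_k-(B-1)\sum_{h>k}w_h\ge\frac{w_k}{2}\ge\frac\Delta2 .
\end{equation}
For a coordinate $\alpha$ of level $k$, put $\omega_\alpha=\sqrt{w_k}$, which is rational.

\begin{lemma}[Spectral potential]\label{lem:pot}
For admissible tags there is a symmetric $r\times r$ pencil $P(x)=P^{(0)}+\sum_{\alpha=1}^dx_\alpha P^{(\alpha)}$ with the following properties.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item The size $r=O(nB\lambda S)$ is a power of two and does not depend on the tags. Also $\|P^{(0)}\|_\op\le8BnS^3$ and $\|P^{(\alpha)}\|_\op\le8BnS^3\omega_\alpha^2$.
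\item $\lambda_{\max}(P(x))\ge0$ for all $x$, with equality at every state.
\item For $0\le\rho\le\frac1{2(\lambda+1)}$, set
\[
\varphi(p,y)=1-p+\rho\bigl(p^2+\|y\|_2^2-(\lambda+1)p\bigr),
\]
\[
V_\rho(x)=\sum_{k,j}w_k\,\varphi(p_{kj},y_{kj})+\lambda_{\max}(P(x)).
\]
Then $V_\rho$ is convex, $V_\rho(x^t)=c(t)$, and
\begin{equation}\label{eq:cert}
V_\rho(x)\ge c(\kappa_\theta(x))-\theta/4\qquad\text{for all }x\in\R^d,\ \theta\ge0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: From formulas to matrices.}
Fix a slot $(k,j)$, an index $i$ and a sign $b$. The predicate $\tau_{t[k,j],i}\ne b$ has a formula with at most $S$ leaves in the bits of $t_1,\dots,t_{k-1}$. Replace each leaf by an edge, each AND by series composition and each OR by parallel composition. In the resulting two-terminal graph, the true edges connect the terminals exactly when the predicate holds. Pad the graph with isolated vertices to $S+1$ vertices.

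Each edge $e$ carries a constant or a function $\chi_e(t_h)\in\{0,1\}$ of one digit with $h<k$. Extend the latter affinely by
\[
\hat\chi_e(x)=\chi_e(0)+\sum_{j'=1}^{B-1}\bigl(\chi_e(j')-\chi_e(j'-1)\bigr)p_{hj'},
\]
and leave constants unchanged. At $x^t$ this is the truth value of $e$. Let $v_e$ be the signed incidence vector of $e$, and let $v$ be the difference of the unit vectors of the two terminals. Define
\[
M_{kjib}(x)=S\,(p_{kj}-b\,y_{kj,i})\,vv^\top-2S^2\sum_e\hat\chi_e(x)\,v_ev_e^\top .
\]
Let $P_k(x)$ be the direct sum of all these matrices of level $k$ and of the scalars $0$, $-p_{kj}$ and $p_{kj}-1$ for $1\le j<B$. Put $E_k(x)=\lambda_{\max}(P_k(x))\ge0$. Finally let
\[
P(x)=2Bn\bigoplus_kw_kP_k(x),
\]
padded with zeros to a power of two. Every coefficient matrix of $P_k$ has norm at most $4S^3$, and $P_k$ involves only levels up to $k$. This gives (i).

\textbf{Step 2: States incur no penalty.}
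At $x^t$, the scalar $p_{kj}-by_{kj,i}$ is $0$ or $2$. If it is $2$, the predicate holds and a path of at most $S$ true edges joins the terminals. Cauchy--Schwarz along that path gives $vv^\top\preceq S\sum_e\hat\chi_e(x^t)v_ev_e^\top$. In both cases $M_{kjib}(x^t)\preceq0$, which proves (ii). Since $\varphi(0,0)=1$ and $\varphi(1,\tau_u)=0$, we get $V_\rho(x^t)=c(t)$. Convexity holds term by term.

\textbf{Step 3: The penalty checks the tags.}
Fix $x$ and $\theta$. Let $t=\kappa_\theta(x)$ and put
\[
\delta_h=\sum_j|p_{hj}-p^t_{hj}|,\qquad e_k=E_k(x)+2S^2\sum_{h<k}\delta_h .
\]
Take $b=\tau_{t[k,j],i}$, so that the predicate is false at $t$. Let $z$ be the indicator vector of the component of one terminal under the edges true at $t$. Then $(v^\top z)^2=1$ and $\|z\|_2^2\le S$. Every edge leaving this component is false at $t$, so it has $\hat\chi_e(x)\le\sum_{h<k}\delta_h$. Therefore
\[
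S\,E_k(x)\ge z^\top M_{kjib}(x)z\ge S(p_{kj}-by_{kj,i})-2S^3\sum_{h<k}\delta_h .
\]
Together with the scalar blocks, this shows that for all $k,j,i$,
\begin{equation}\label{eq:check}
\tau_{t[k,j],i}\,y_{kj,i}\ge p_{kj}-e_k,\qquad -e_k\le p_{kj}\le1+e_k .
\end{equation}

\textbf{Step 4: Summing over slots.}
Write $(p,y)$ for slot $(k,j)$, and let $\sigma=\rho(\lambda+1)\le1/2$.

If $j>t_k$, the test \eqref{eq:test} fails, so \eqref{eq:check} gives $|p|\le e_k+\theta$. Hence
\[
\varphi(p,y)-1\ge-\tfrac32|p|\ge\tfrac12|p|-2(e_k+\theta).
\]
If $j\le t_k$, use $p^2\ge2p-1$ and $y_i^2\ge2\tau_{t[k,j],i}\,y_i-1\ge2p-2e_k-1$. Since $1-p\ge|1-p|-2e_k$, we obtain
\[
\varphi(p,y)\ge(1-\sigma)(1-p)-2\sigma e_k\ge\tfrac12|1-p|-2e_k .
\]
Add these bounds with weights $w_k$. The terms $E_k$ are absorbed by $\lambda_{\max}(P(x))\ge2B\sum_kw_kE_k(x)$. Using $\sum_{k>h}w_k\le w_h/(R-1)$, we are left with
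\[
V_\rho(x)-c(t)\ge\Bigl(\frac12-\frac{4BS^2}{R-1}\Bigr)\sum_hw_h\delta_h-\frac{2B\theta}{R-1}\ge-\frac\theta4 .\qedhere
\]
\end{proof}

\subsection{From Concealment to Hardness}

Suppose we are given a linear \emph{embedding} $A:\R^d\to\R^{N\times N}$ and linear \emph{read-outs} $\xi_1,\dots,\xi_J:\R^{N\times N}\to\R^d$. For arbitrary tags, define
\begin{equation}\label{eq:g}
\kappa_\theta(X)=\max_{j\le J}\kappa_\theta(\xi_j(X)),\qquad
g(X)=\frac1\Delta\int_0^\Delta A\bigl(x^{\min\{\kappa_\theta(X)+1,\;T-1\}}\bigr)\,d\theta .
\end{equation}
The integrand changes only when $\theta$ crosses the absolute value of a read-out coordinate. So $g(X)$ is a weighted sum of at most $Jd+1$ embedded states. If every read-out coordinate moves by at most $\zeta$, the integrand changes on a set of measure at most $2Jd\zeta$. Hence $g$ is Lipschitz.

Call $X$ \emph{unfinished} if $\kappa_\theta(X)\le T-2$ for all $\theta\in[0,\Delta]$. For such $X$, let $\bar c(X)\in[0,1]$ be the average of $c(\kappa_\theta(X)+1)$ over this interval. By \eqref{eq:gap} and \eqref{eq:cert}, admissible tags satisfy
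\begin{equation}\label{eq:descent}
V_\rho(\xi_j(X))\ge\bar c(X)+\Delta/4\qquad\text{for every }j\le J.
\end{equation}

\begin{definition}\label{def:conceal}
A \emph{concealment} for a norm has two parts. The public part consists of $N$, $\gamma$ and rational maps $A,\xi_1,\dots,\xi_J$. It is independent of the tags and computable in time polynomial in $n,B,\lambda,S$. The secret part is a random matrix $Z\in\mathcal B$ for each admissible choice of tags. We require that all $A(x^t)$ lie in $\mathcal B$, and that every fixed unfinished $X$ satisfies
\begin{equation}\label{eq:good}
\|g(X)-Z\|\le\gamma\|X-Z\|\quad\text{and}\quad\|X-Z\|>1/2
\end{equation}
with probability at least $1-e^{-\lambda}$ over $Z$.
\end{definition}

\begin{proposition}\label{prop:hard}
Let $C$ and $\nu\ge1$ be constants. Suppose that whenever $B\ge\max\{\lambda,S\}$, a norm has a concealment with
\[
N\le(nB)^C,\qquad (1-\gamma)^{-1}\le(nB)^C\Delta^{-\nu}.
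\]
Under Assumption~\ref{ass}, for all constants $a>0$ and $\delta\in(0,1)$, no efficient algorithm solves the halving problem in this norm in $O\bigl(N^a(1-\gamma)^{-(1-\delta)/\nu}\bigr)$ rounds.
\end{proposition}

\begin{proof}
Suppose such an algorithm exists. Make it stop and output $0$ if it would exceed its time or round bound. Count its output as a query in one extra round.

\textbf{Step 1: Parameters.}
Fix an integer $n>C(a+1)/\delta^2$ and let $\lambda\to\infty$. Take $S=S(\lambda)$, and let $B$ be the least power of four with $B\ge\lambda$ and $B^\delta\ge16S^2$. Then $\Delta^{-1}\le T^{1+\delta}$, so the number of rounds is
\[
O\bigl((nB)^{C(a+1)}\,T^{1-\delta^2}\bigr)=o(T).
\]
Since $n$ is constant, $T$, $J$, the running time and the number $q$ of queries are all polynomial in $\lambda$.

\textbf{Step 2: Random tags.}
Give the algorithm the oracle $g$ with independent uniform tags. Compare this with a second run in which, during round $\ell$, every test \eqref{eq:test} involving a tag $\tau_u$ with $u\ge\ell$ is declared to fail.

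A nonzero certified value $t$ has passed the test for $\tau_t$, at its last nonzero digit. So in the second run, all values certified in round $\ell$ are at most $\ell-1$. By induction, the answers through round $\ell$ depend only on $\tau_1,\dots,\tau_\ell$ and the algorithm's coins. The queries in round $\ell$ are therefore independent of all $\tau_u$ with $u\ge\ell$.

Each tag is tested against only one slot. Whatever $\theta\ge0$ is, it can pass only if it equals the sign pattern of that slot's vector $y$. Hence, except with probability $qJT2^{-\lambda}=o(1)$, no suppressed test would have passed. In that case the two runs coincide and every query is unfinished.

\textbf{Step 3: Pseudorandom tags.}
Now let $\tau_{u,i}=F(u,i)$, with $(u,i)$ written in binary and padded to $\lambda$ bits. These tags are admissible. Given an oracle for $F$, one can run the algorithm with $g$ and check whether all queries are unfinished in polynomial time. By Assumption~\ref{ass}, this event still has probability $1-o(1)$.

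\textbf{Step 4: The hard map.}
Draw $Z$ from the concealment and set
\[
f(X)=Z+\min\Bigl\{1,\ \frac{\gamma\|X-Z\|}{\|g(X)-Z\|}\Bigr\}\bigl(g(X)-Z\bigr),
\]
with $f(X)=Z$ if $g(X)=Z$. This map sends $\mathcal B$ into $\mathcal B$ and satisfies \eqref{eq:quasi} everywhere. It is Lipschitz, because radial retraction onto a ball is $2$-Lipschitz in the point and $1$-Lipschitz in the radius. It agrees with $g$ wherever \eqref{eq:good} holds.

Fix tags and coins for which the run with $g$ has only unfinished queries. Those queries do not depend on the draw of $Z$. With probability at least $1-qe^{-\lambda}$ they all satisfy \eqref{eq:good}. The run with $f$ is then identical, and its output is farther than $1/2$ from $Z$. Thus the algorithm succeeds with probability $o(1)$ on a distribution of valid instances, a contradiction.
\end{proof}

\section{Optimality of Plain Iteration in the Spectral Norm}

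\subsection{Main Theorem: No Polynomial Acceleration}

\begin{theorem}[Spectral norm]\label{thm:op}
Suppose Assumption~\ref{ass} holds, and let $a>0$ and $\delta\in(0,1)$ be constants. No efficient algorithm solves the halving problem for $\gamma$-quasi-contractions of the spectral unit ball of $\R^{N\times N}$ in
\[
O\bigl(N^a(1-\gamma)^{-(1-\delta)}\bigr)
\]
rounds.
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:op}}

\begin{proof}
We construct a concealment with $\nu=1$.

\textbf{Step 1: The potential as a squared distance.}
Take $\rho=1/(2(\lambda+1))$ and $K=10BnS^3$. Move the affine part of $\sum w_k\varphi$ into the pencil as a multiple of the identity. This gives
\[
V_\rho(x)=\lambda_{\max}\Bigl(H_0+\sum_\alpha x_\alpha H_\alpha\Bigr)+\rho\sum_\alpha\omega_\alpha^2x_\alpha^2,
\]
with symmetric matrices satisfying $\|H_0\|_\op\le K$ and $\|H_\alpha\|_\op\le K\omega_\alpha$. Put $\eta=\rho/(2dK)$ and $\beta=\eta^2/\rho$. Define two matrices of size $r\times(d+1)r$:
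\[
A_0(x)=[\,0,\ \eta\omega_1x_1I,\ \dots,\ \eta\omega_dx_dI\,],\qquad
\hat Z=[\,Z_0,\ Z_1,\ \dots,\ Z_d\,],
\]
where
\[
Z_\alpha=-\frac{\eta}{2\rho\,\omega_\alpha}H_\alpha\quad(\alpha\ge1),\qquad
Z_0=\Bigl(\tfrac12I+\beta H_0-\sum_{\alpha\ge1}Z_\alpha^2\Bigr)^{1/2}.
\]
The square root exists because $\beta K\le1/8$ and $\|Z_\alpha\|_\op\le1/(4d)$ for $\alpha\ge1$. Expanding the product,
\[
(\hat Z-A_0(x))(\hat Z-A_0(x))^\top
=\tfrac12I+\beta\Bigl(H_0+\sum_\alpha x_\alpha H_\alpha+\rho\sum_\alpha\omega_\alpha^2x_\alpha^2\,I\Bigr).
\]
Hence, for all $x\in\R^d$,
\begin{equation}\label{eq:identity}
\|\hat Z-A_0(x)\|_\op^2=\tfrac12+\beta V_\rho(x).
\end{equation}

\textbf{Step 2: Averaging away the other directions.}
The algorithm can query outside the range of $A_0$. We use symmetries of the norm to make this useless. Index the standard basis of $\R^r$ by $\mathbb F_2^{\log_2r}$, and consider the $r^2$ orthogonal matrices $W_{u,v}:e_z\mapsto(-1)^{v\cdot z}e_{z+u}$. For any square matrix $Y$, the average of $W_{u,v}YW_{u,v}^\top$ is $(\tr Y/r)I$. Indeed, averaging over $v$ removes the off-diagonal entries, and averaging over $u$ equalizes the diagonal.

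Let $\mathcal G$ be the list of the $2r^2$ linear isometries
\[
\pi:\ [X_0,X_1,\dots,X_d]\longmapsto[\pm WX_0W^\top,\ WX_1W^\top,\ \dots,\ WX_dW^\top],
\]
where $W$ ranges over the $W_{u,v}$. Each fixes every $A_0(x)$. Their average sends $X$ to $A_0(\xi(X))$, where $\xi(X)_\alpha=\tr X_\alpha/(r\eta\omega_\alpha)$. By convexity of the norm and \eqref{eq:identity}, for every $X$ at least one $\pi\in\mathcal G$ satisfies
\begin{equation}\label{eq:one}
\|\pi^{-1}(\hat Z)-X\|_\op^2=\|\hat Z-\pi(X)\|_\op^2\ge\tfrac12+\beta V_\rho(\xi(X)).
\end{equation}

\textbf{Step 3: Independent copies.}
Let $J=2r^2\lambda$, and draw $\pi_1,\dots,\pi_J$ independently and uniformly from $\mathcal G$. Set
\[
Z=\bigoplus_{j\le J}\pi_j^{-1}(\hat Z),\qquad A(x)=\bigoplus_{j\le J}A_0(x),
\]
padded with zero rows to order $N=J(d+1)r$. For $X\in\R^{N\times N}$, let $X^{(j)}$ be the block in the position of the $j$th summand, and put $\xi_j(X)=\xi(X^{(j)})$. These maps do not depend on the tags.

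Identity \eqref{eq:identity} also holds for $Z$ and $A$. At $x=0$ it gives $\|Z\|_\op\le1$. Moreover $\|A(x^t)\|_\op\le\eta\sqrt d\le1$.

\textbf{Step 4: Verifying the concealment.}
Fix an unfinished $X$. For each $j$, independently, \eqref{eq:one} holds for $\pi_j$ and $X^{(j)}$ with probability at least $1/(2r^2)$. So it holds for some $j$ with probability at least $1-e^{-\lambda}$. Put $m=\frac12+\beta\bar c(X)\in[\frac12,1]$. On this event, \eqref{eq:descent} gives
\[
\|X-Z\|_\op^2\ge m+\beta\Delta/4\ge m(1+\beta\Delta/4).
\]
In particular $\|X-Z\|_\op>1/2$. On the other hand, \eqref{eq:g}, \eqref{eq:identity} and convexity of $V_\rho$ give $\|g(X)-Z\|_\op^2\le m$. Since $(1+u)^{-1/2}\le1-u/4$ for $u\in[0,1]$, condition \eqref{eq:good} holds with
\[
\gamma=1-\beta\Delta/16 .
\]
Both $N$ and $1/\beta$ are bounded by fixed polynomials in $n,B,\lambda,S$. Proposition~\ref{prop:hard} applies with $\nu=1$.
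\end{proof}

\subsection{Implications}

All three statements below are under Assumption~\ref{ass}.
\begin{itemize}[leftmargin=2em]
\item \textbf{No square-root speed-up.} No efficient use of momentum, anchoring, extrapolation or cutting planes solves this problem in $\mathrm{poly}(N)/\sqrt{1-\gamma}$ steps.
\item \textbf{Feedback is necessary.} The theorem bounds rounds and allows any polynomial number of queries in each. Evaluating the map in parallel cannot lower the exponent.
\item \textbf{No polynomial time at high accuracy.} By \eqref{eq:quasi}, $\|f(X)-X\|\ge(1-\gamma)\|X-Z\|$. So residual $\epsilon=(1-\gamma)/2$ solves the halving problem. Thus residual $\epsilon$ cannot be reached in time polynomial in $N$, $\log(1/\epsilon)$ and $\log(1/(1-\gamma))$.
\end{itemize}

\section{Extensions and Further Considerations}

\subsection{Symmetric Matrices}

Theorem~\ref{thm:op} also holds on the unit ball of symmetric matrices. Let $\mathcal D(X)=\bigl(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr)$. Send a symmetric $M$ with upper right block $X$ to $\mathcal D(f(X))$. The map $\mathcal D$ is an isometry and $\|X-Z\|_\op\le\|M-\mathcal D(Z)\|_\op$. So the new map is a $\gamma$-quasi-contraction, and solving its halving problem solves that of $f$.

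\subsection{Diagonal Matrices}

On diagonal matrices the spectral norm is the $\ell_\infty$ norm, and the problem is easy. \citet[Theorem 3.9]{fearnley}, following \citet{openai}, finds a hidden grid point $h$ with even coordinates in time polynomial in the dimension and the logarithm of the grid width. The oracle need only report the direction of $h$ on the coordinates attaining $\|x-h\|_\infty$.

For a quasi-contraction with fixed point $z$, choose the grid so that some such $h$ lies within $(1-\gamma)\epsilon/4$ of $z$. If $\|x-z\|_\infty>\epsilon$, each of these coordinates has $|x_i-z_i|>\gamma\|x-z\|_\infty$. Then $f_i(x)-x_i$ has the sign of $z_i-x_i$, which is also the sign of $h_i-x_i$. Thus $f$ supplies the oracle until a query has residual at most $2\epsilon$.

\section{Discussion}

The construction keeps the geometry public and places the secret in the fixed point. The singular values of $Z-X$ check the tags, while the oracle's answers reveal at most one new tag per round.

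\subsection{Related Work, Assumptions and Open Questions}

\paragraph{Comparison with earlier results.}
Known optimality results for fixed-point iterations, such as those of \citet{pr} and \citet{cc}, use dimension at least the number of iterations. They do not constrain algorithms that may spend $\mathrm{poly}(N)$ steps. \citet{dtz} prove $\mathsf{CLS}$-completeness when a general metric is part of the input, and that metric need not come from a norm.

For $\ell_p$ norms, \citet{cly} and \citet{hlsw} obtained polynomial query bounds before the polynomial-time algorithms cited in the introduction. The latter authors ask about arbitrary norms and about implementing their method efficiently. Their cuts use only the comparison with the fixed point. Under Assumption~\ref{ass}, no method that relies only on this comparison can run in polynomial time for the spectral or trace norm.

\paragraph{Sources of the ideas.}
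Revealing one hidden vector per round goes back to \citet{nem}. Counters authenticated by a pseudorandom function were used for $\mathsf{PPAD}$-hardness by \citet{bpr15}. Geometrically weighted counters recall \citet{km}. Cryptographic hardness in the presence of chosen queries is familiar from learning theory \citep{khar}. The passage from formulas to series-parallel graphs is due to \citet{shannon}. The averaging identity in Step~2 of Theorem~\ref{thm:op} is the quantum one-time pad \citep{amtw}. To our knowledge, the potential of Lemma~\ref{lem:pot} and its two concealments are new.

\paragraph{Strength of the assumptions.}
The results concern oracle access and bounded computation. They say nothing about the query complexity of a computationally unbounded algorithm, which could break the pseudorandom function.

\paragraph{The two-point promise.}
The main open question is whether $\|f(X)-f(Y)\|\le\gamma\|X-Y\|$ for all $X,Y$ permits a polynomial-time algorithm in these norms. Our results imply that such an algorithm would have to use this inequality at pairs not containing the fixed point. The $\ell_1$ algorithm of \citet{cd} does use such pairs, so its approach is not excluded.

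\section{Hardness in the Trace Norm}

The proof of Theorem~\ref{thm:op} needed only one good block, because the spectral norm of a direct sum is a maximum. For the trace norm it is a sum. We instead give the fixed point a large hidden kernel. With high probability, a perturbation outside the embedded subspace loses more on this kernel than it gains elsewhere.

\subsection{Trace Norm Theorem}

\begin{theorem}[Trace norm]\label{thm:tr}
Suppose Assumption~\ref{ass} holds, and let $a>0$ and $\delta\in(0,1)$ be constants. No efficient algorithm solves the halving problem for $\gamma$-quasi-contractions of the trace-norm unit ball of $\R^{N\times N}$ in $O\bigl(N^a(1-\gamma)^{-(1-\delta)/2}\bigr)$ rounds.
\end{theorem}

We use concentration of measure on the special orthogonal group \citep[Chapter 5]{meckes}. There is an absolute constant $c_0>0$ with the following property. If $D\ge3$, $O$ is Haar distributed on $SO(D)$, and $\psi$ is $L$-Lipschitz in the Frobenius metric, then for all $u>0$,
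\begin{equation}\label{eq:conc}
\Pr[\psi(O)\ge\mathbb E\psi+u]\le\exp(-c_0Du^2/L^2).
\end{equation}
Applying this to $\pm\psi$ also gives $\operatorname{Var}\psi=O(L^2/D)$.

\subsection{Full Proof of Theorem~\ref{thm:tr}}

\begin{proof}
We construct a concealment with $\nu=2$ and $J=1$, and normalize it at the end.

\textbf{Part 1: The potential as a trace norm.}
Take $\rho=0$ and $K'=8BnS^3r(d+1)$, so that $|\tr P(x^t)|\le K'$. Define a symmetric pencil of size $r'=r+1$ by
\[
H(x)=P(x)\oplus\Bigl[K'+\tr P(x)+\sum_{k,j}w_k(1-p_{kj})\Bigr]=H_0+\sum_\alpha x_\alpha H_\alpha .
\]
The quantity $\|P(x)\|_1+\tr P(x)$ is twice the sum of the positive eigenvalues of $P(x)$. The scalar block is nonnegative at every state. Hence
\begin{equation}\label{eq:H}
\|H(x)\|_1\ge K'+V_0(x),\qquad \|H(x^t)\|_1=K'+c(t).
\end{equation}
Also $\|H_\alpha\|_\op\le K'+2$ for $\alpha\ge1$.

\textbf{Part 2: The hidden matrix.}
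Let $s=r'+C_1(d+1)\lambda$, where $C_1$ is a large absolute integer. Put
\[
D'=(d+1)(r'+s)-r',\quad D=r'+s+D',\quad
\varepsilon=\frac1{d(K'+2)},\quad \eta=\frac{\varepsilon\Delta}{8dD}.
\]
Split $\R^D=W_1\oplus W_2\oplus W_3$ into coordinate subspaces of dimensions $r',s,D'$, and write $W=W_1\oplus W_2$. Let $\iota_1,\iota_2$ be isometric embeddings of $\R^{r'}$ into $W_1,W_2$. We work with matrices $X=[X_0,\dots,X_d]$ that map $(\R^D)^{d+1}$ to $\R^D$. Set
\[
A_0(x)=[\,0,\ \eta x_1I,\ \dots,\ \eta x_dI\,].
\]
Define an isometric embedding $Q:\R^{r'}\to W^{d+1}$ by
\[
Qu=\Bigl(\iota_2\bigl(I-\varepsilon^2\textstyle\sum_{\alpha\ge1}H_\alpha^2\bigr)^{1/2}u,\ \ \varepsilon\iota_1H_1u,\ \dots,\ \varepsilon\iota_1H_du\Bigr).
\]
The orthogonal complement $\mathcal T$ of its range in $W^{d+1}$ has dimension $D'$. Let $U$ map $\mathcal T$ isometrically onto $W_3$ and vanish on $\mathcal T^\perp$. Put
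\[
\hat Z=U-\eta\varepsilon\,\iota_1H_0Q^\top .
\]

\textbf{Part 3: An upper bound at the states.}
The matrix $A_0(x)$ maps $W^{d+1}$ into $W$ and $W_3^{d+1}$ into $W_3$. Moreover,
\[
(\hat Z-A_0(x))Q=-\eta\varepsilon\,\iota_1H(x).
\]
On the remaining columns $\mathcal T\oplus W_3^{d+1}$, with rows split as $W\oplus W_3$, the matrix $\hat Z-A_0(x)$ equals
\[
\begin{pmatrix}G&0\\U&G'\end{pmatrix}
=\begin{pmatrix}GU^\top\\I\end{pmatrix}\begin{pmatrix}U&G'\end{pmatrix}
-\begin{pmatrix}0&GU^\top G'\\0&0\end{pmatrix},
\]
where $G,G'$ are disjoint blocks of $-A_0(x)$. Its trace norm is at most
\[
\tfrac12\bigl(2D'+\|G\|_\Fr^2+\|G'\|_\Fr^2\bigr)+\|G\|_\Fr\|G'\|_\Fr\le D'+\|A_0(x)\|_\Fr^2 .
\]
At a state, $\|A_0(x^t)\|_\Fr^2\le\eta^2dD=\eta\varepsilon\Delta/8$. With \eqref{eq:H}, this gives
\begin{equation}\label{eq:upper}
\|\hat Z-A_0(x^t)\|_1\le D'+\eta\varepsilon\bigl(K'+c(t)+\Delta/8\bigr)\le D'+1 .
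\end{equation}

\textbf{Part 4: A lower bound at a fixed query.}
For $O\in SO(D)$, write $X^O=[O^\top X_\alpha O]_{\alpha=0}^d$. This is an isometry that fixes every $A_0(x)$. Fix $X$ and decompose it as
\[
X=\bar X+Y,\qquad\bar X=[\,x_0I,\ \eta x_1I,\ \dots,\ \eta x_dI\,],\qquad\tr Y_\alpha=0\ \text{ for all }\alpha.
\]
Define the read-out by $\xi(X)=x=(x_1,\dots,x_d)$. Note that $X^O=\bar X+Y^O$.

Choose an orthogonal matrix $\Sigma$ with $\langle\Sigma,-H(x)\rangle=\|H(x)\|_1$, and put $\Gamma=\iota_1\Sigma Q^\top+U$. This is a partial isometry from $W^{d+1}$ onto $W_1\oplus W_3$. Let $\Pi(M)$ be the block of $M$ with rows in $W_2$ and columns in $W_3^{d+1}$. These rows and columns are disjoint from those of $\Gamma$, so duality gives
\[
\|M\|_1\ge\langle\Gamma,M\rangle+\|\Pi(M)\|_\Fr\qquad\text{for every }M.
\]
We have $\Pi(\hat Z)=\Pi(\bar X)=0$ and $\langle U,\bar X\rangle=0$. Since $\iota_1^\top\iota_2=0$, we also have $\iota_1^\top(\hat Z-\bar X)Q=-\eta\varepsilon H(x)$, whatever $x_0$ is. Therefore
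\begin{equation}\label{eq:lower}
\|\hat Z-X^O\|_1\ge D'+\eta\varepsilon\|H(x)\|_1+\psi(O),
\end{equation}
where $\psi(O)=\|\Pi(Y^O)\|_\Fr-\langle\Gamma,Y^O\rangle$.

We claim that $\psi(O)\ge0$ with probability at least $1-e^{-\lambda}$ for Haar $O$. This is clear if $Y=0$. Otherwise, by homogeneity, assume $\|Y\|_\Fr=1$. The blocks are traceless, so $\mathbb EY^O=0$. As $\Gamma$ does not depend on $O$, the second term of $\psi$ has mean zero.

For a uniform unit vector $u$ and traceless $Y_\alpha$,
\[
\mathbb E(u^\top Y_\alpha u)^2=\frac{2\|(Y_\alpha+Y_\alpha^\top)/2\|_\Fr^2}{D(D+2)} .
\]
So the diagonal of $O^\top Y_\alpha O$ carries at most half of $\|Y_\alpha\|_\Fr^2$ in expectation. By symmetry, each off-diagonal entry has second moment at least $\|Y_\alpha\|_\Fr^2/(2D^2)$. The map $\Pi$ keeps $sD'\ge sD/2$ such entries in each block. Hence
\[
\mathbb E\|\Pi(Y^O)\|_\Fr^2\ge\frac s{4D}.
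\]
The function $\|\Pi(Y^O)\|_\Fr$ is $2$-Lipschitz in $O$, so its variance is $O(1/D)$. For large $C_1$, it follows that $\mathbb E\psi\ge\sqrt{s/(8D)}$. Furthermore,
\[
|\langle\Gamma,Y^O-Y^{O'}\rangle|\le2\|O-O'\|_\Fr\sum_\alpha\|Y_\alpha\|_\Fr\le2\sqrt{d+1}\,\|O-O'\|_\Fr .
\]
Thus $\psi$ is $4\sqrt{d+1}$-Lipschitz. Applying \eqref{eq:conc} to $-\psi$ gives
\[
\Pr[\psi<0]\le\exp\Bigl(-\frac{c_0s}{128(d+1)}\Bigr)\le e^{-\lambda}
\]
once $C_1\ge128/c_0$. This proves the claim.

\textbf{Conclusion.}
Let $N=(d+1)D$. Put $Z=\hat Z^{O^\top}/(D'+1)$ and $A=A_0/(D'+1)$, padded with zero rows. The read-out of an $N\times N$ matrix is $\xi$ applied to $D'+1$ times its first $D$ rows. By \eqref{eq:upper} at $t=0$, we have $Z\in\mathcal B$. Also $\|A_0(x^t)\|_1\le D\eta\sqrt d\le1$, so $A(x^t)\in\mathcal B$.

Fix an unfinished $X$, and put
\[
m=D'+\eta\varepsilon\bigl(K'+\bar c(X)+\Delta/8\bigr)\in[D',D'+1].
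\]
By \eqref{eq:upper} and convexity, $(D'+1)\|g(X)-Z\|_1\le m$. By \eqref{eq:descent}, \eqref{eq:H}, \eqref{eq:lower} and the claim,
\[
(D'+1)\|X-Z\|_1\ge m+\eta\varepsilon\Delta/8
\]
with probability at least $1-e^{-\lambda}$. So \eqref{eq:good} holds with
\[
1-\gamma=\frac{\eta\varepsilon\Delta}{16(D'+1)}=\frac{\varepsilon^2\Delta^2}{128\,dD(D'+1)} .
\]
Both $N$ and $\Delta^2/(1-\gamma)$ are bounded by fixed polynomials in $n,B,\lambda,S$. Proposition~\ref{prop:hard} applies with $\nu=2$.
\end{proof}

\subsection{Discussion}

The exponent $1/2$ comes from the quadratic error in Part~3, which forces $\eta$ to be proportional to $\Delta$. In the spectral norm that term could be absorbed into the potential. We do not know the optimal exponent for the trace norm, which lies between $1/2$ and $1$. Any positive exponent already excludes polynomial time at high accuracy.

\section{Conclusion}

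Under a standard cryptographic assumption, the recent polynomial-time solution of $\ell_\infty$ quasi-contractions has no counterpart for the spectral norm. There, repeated application of the map has the optimal exponent, even against algorithms with polynomial computation and parallelism. The trace norm also requires a power of $1/(1-\gamma)$. Any polynomial-time theory for these norms must use more than the approach of each point to the solution.

\end{document}
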